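# Duality for vector optimization problems via finitely many linear scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex vector optimization problems whose objective is a sum of $n$ functions with values in a closed pointed solid ordering cone $K$. For a convex $K$-increasing scalarization function with order bounded level sets, we ask how many linear scalarizations of single summands must be solved in order to decide the duality alternative up to a relative error $\varepsilon<1$. Only these subproblems are counted, and randomization is allowed. Their expected number can be bounded independently of the problem and of the scalarization function if and only if the order unit norms of $K$ are uniformly superreflexive. If $K$ is finite dimensional and has a barrier with parameter $\nu$, then $O(n\ln(2/\varepsilon)+\nu/\varepsilon^2)$ subproblems suffice. For the semidefinite cone of order at least $4/\varepsilon^2$, with $\varepsilon\le1/4$, this is optimal except for the logarithm in the first term.

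**Keywords.** vector duality, cone-monotone functions, oracle complexity, superreflexivity, self-concordant barriers

## 1 Introduction and preliminaries

Vector optimization problems are usually solved through scalar ones. Linear scalarizations preserve the structure of a problem and split along its summands, but preferences are often expressed by nonlinear functions, such as a distance to an ideal point. Boţ and Grad [4] (see also [5]) constructed vector duals for arbitrary convex cone-monotone scalarization functions. In their first dual the scalarization function and the problem data occur in separate conjugates, and the second conjugate is that of a linear scalarization. Their strong duality theorems show that a suitable weight exists. They do not say whether this weight and a primal solution can be found by solving linear scalarizations only.

In this paper we determine the solid ordering cones for which this can be done approximately with a uniformly bounded number of linear scalarizations. We treat sums of $n$ cone-convex functions with values in the cone, and convex increasing scalarization functions with order bounded level sets. Each linear scalarization of one summand counts as one call, and all other operations are free.

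The main result, Theorem 5, is a dichotomy valid in every separated locally convex space.

- If the order unit norms of the cone are uniformly superreflexive, an expected number of $O(n\ln(2/\varepsilon))+c\,\varepsilon^{-q}$ calls suffices for relative accuracy $\varepsilon$. The constants $c$ and $q$ depend only on the cone.
- Otherwise no finite bound exists for any $\varepsilon<1$, even when $n=1$.

For a finite dimensional cone with barrier parameter $\nu$, the second term becomes $O(\nu/\varepsilon^2)$ (Theorem 3). This term is optimal for semidefinite cones of order at least $4/\varepsilon^2$, when $\varepsilon\le 1/4$ (Theorem 4).

The closest earlier bounds concern the cone $\mathbb R^m_+$. For the Tchebyshev scalarization, and up to logarithmic factors, Grigoriadis and Khachiyan [7] need $nm/\varepsilon^2$ calls, while Müller, Radke and Vygen [13] need $(n+m)/\varepsilon^2$. Blankenburg, Ellerbrock, Kesselheim and Vygen [3] extended the latter bound to ordered norms by a randomized method. These works also address the cost of updating the weights, which we do not. Our bound contains no logarithm of $m$ or $n$.

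We use the logarithmic potential and accuracy scaling of [7, 21], and the randomized block Frank-Wolfe step of [11]. Frank-Wolfe methods for barriers of general cones appear in [17, 22]. The connection between smooth renormings and worst-case guarantees is known for online convex optimization in a fixed normed space [19]. In our setting no norm is given and the subproblems have no a priori bound on their solutions.

Let $V$ be a separated locally convex space and $K\subseteq V$ a nontrivial closed convex pointed cone with $\operatorname{int}K\neq\emptyset$. We write $v\le w$ for $w-v\in K$, and $[v,w]$ for the corresponding order interval. The dual cone is $K^*$, and $V^\bullet$ is $V$ with a greatest element attached. Conjugate functions are marked by an asterisk. Each $e\in\operatorname{int}K$ defines an *order unit norm*
$$\|v\|_e=\sup\{|\langle\mu,v\rangle|:\mu\in K^*,\ \langle\mu,e\rangle=1\},$$
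whose unit ball is $[-e,e]$.

An *increasing gauge* is a sublinear $K$-increasing function $\gamma:K\to\mathbb R_+$ such that $\{\gamma\le1\}$ is order bounded. It extends to a continuous sublinear function on $V$ by $\gamma(v)=\inf\{\gamma(w):w\in K,\ v\le w\}$. The subdifferential of this extension at $0$ is
$$\Lambda=\{\lambda\in K^*:\langle\lambda,w\rangle\le\gamma(w)\ \forall w\in K\},$$
so $\gamma=\max_{\lambda\in\Lambda}\langle\lambda,\cdot\rangle$.

We need three facts on a Banach space $Z$ (see [2]).

**(F1)** [9, 18] $Z$ is superreflexive if and only if it is *J-convex*. This means that for some $m$ and $\tau>0$, all $z_1,\dots,z_m$ in its unit ball satisfy $\min_{1\le i\le m}\|\sum_{j\le i}z_j-\sum_{j>i}z_j\|\le m-\tau$.

**(F2)** [9] Let $Z$ be superreflexive and $\theta>0$. Then there is a bound on the length $L$ of sequences in the unit ball with $\operatorname{dist}(\operatorname{conv}\{z_1,\dots,z_i\},\operatorname{conv}\{z_{i+1},\dots,z_L\})\ge\theta$ for all $i<L$.

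**(F3)** [6, 16] If $Z$ is superreflexive, there are $p\in(1,2]$, $c>0$ and an equivalent norm $|\cdot|$ such that $|z+h|^p+|z-h|^p\le2|z|^p+c|h|^p$ for all $z,h\in Z$.

## 2 Duality for a vector optimization problem via finitely many linear scalarizations

For $i=1,\dots,n$ let $X_i$ and $Y_i$ be separated locally convex spaces. Let $F_i:X_i\to V^\bullet$ be proper and $K$-convex with $F_i(\operatorname{dom}F_i)\subseteq K$, and let $\Phi_i:X_i\times Y_i\to V^\bullet$ satisfy $\Phi_i(\cdot,0)=F_i$. The primal problem is
$$(PVG)\qquad \operatorname*{Min}_{x}\ F(x),\qquad F(x)=\sum_{i=1}^nF_i(x_i),$$
with perturbation function $\Phi(x,y)=\sum_i\Phi_i(x_i,y_i)$. Summands with values in $b_i+K$ are reduced to this case by translation. Errors are then measured from the lower bound $\sum_i b_i$, as in the (semi)norm scalarization of [4].

Let $\mathcal T$ consist of the convex functions $s:V\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}s=K$ that are $K$-increasing on $K$, satisfy $s(0)=0<s(k)$ for $k\in K\setminus\{0\}$, and have order bounded lower level sets. Increasing gauges belong to $\mathcal T$ when given the value $+\infty$ outside $K$. The first dual of [4] reads
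$$(DVG)\qquad \operatorname{WMax}\ v\quad\text{subject to}\quad s(v)\le-s^*(v^*)-(v^*\Phi)^*(0,y^*),$$
where $s\in\mathcal T$, $v^*\in K^*$ and $y^*\in\prod_iY_i^*$. By the Young-Fenchel inequality, every feasible $(s,v^*,y^*,v)$ satisfies $s(v)\le s(F(x))$ for all $x\in\operatorname{dom}F$.

Fix $\varepsilon\in(0,1)$ and put $\kappa=1+\varepsilon/4$.

**Definition 1.** A *call* with index $i$ and weight $\lambda\in K^*\setminus\{0\}$ returns $x_i\in\operatorname{dom}F_i$, $u_i=F_i(x_i)$, $y_i^*\in Y_i^*$ and $d_i=-(\lambda\Phi_i)^*(0,y_i^*)$ such that $\langle\lambda,u_i\rangle\le\kappa d_i$. The answer is a fixed function of $(i,\lambda)$, which is regarded as part of the problem. A *pass* consists of $n$ calls with the same weight, one for each summand.

Thus a call solves a linearly scalarized summand and its dual up to the factor $\kappa$. We assume that calls can be answered, and impose no other regularity condition. Our lower bounds use exact answers only.

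**Definition 2.** The *duality test* for $s\in\mathcal T$ and $v\in K\setminus\{0\}$ asks for one of the following:

- **(P)** a point $x\in\operatorname{dom}F$ with $s\big(F(x)/(1+\varepsilon)\big)\le s(v)$;
- **(D)** a pair $(v^*,y^*)$ such that $(s,v^*,y^*,v)$ is feasible for $(DVG)$.

A *procedure* knows $K$, $s$ and $v$, and accesses the problem only through calls. It may use randomization, but its output must always be correct. We denote by $\mathcal C(K,n,\varepsilon)$ the infimum, over all procedures, of the supremum of the expected number of calls over all problems with $n$ summands and all $s$ and $v$.

All our upper bounds come from the following notion. From now on $\delta$ ranges over the numbers $2^{-j}$ with $j\ge4$.

**Definition 3.** A *smoothing with moduli* $N_\delta\ge1$ of an increasing gauge $\gamma$ consists of maps $\psi_\delta:K\setminus\{0\}\to\mathbb R$ and $\lambda_\delta:K\setminus\{0\}\to\Lambda$ with the properties below. Here $z,z'\in K\setminus\{0\}$ and $a(k)=\langle\lambda_\delta(z),k\rangle/\langle\lambda_\delta(z),z\rangle$.

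- **(S1)** $\gamma(z)\le(1+\delta)\langle\lambda_\delta(z),z\rangle$.
- **(S2)** $\psi_\delta(tz)=\psi_\delta(z)+\ln t$ for $t>0$, and $\ln\gamma(z)\le\psi_\delta(z)\le\ln\gamma(z)+1$.
- **(S3)** If $k,k'\in K$, $z+k-k'\in K\setminus\{0\}$ and $a(k),a(k')\le1/N_\delta$, then
$$\psi_\delta(z+k-k')\le\psi_\delta(z)+a(k)-a(k')+2\delta\big(a(k)+a(k')\big).$$
- **(S4)** $\psi_{\delta/2}(z)-\psi_{\delta/2}(z')\le2\delta-\ln a(z')$.

If $a(k)\le1/N_\delta$, then (S1)–(S3) give
$$\gamma(k)\le\gamma(z+k)\le\exp(17/8)\,\gamma(z)\le9\langle\lambda_\delta(z),z\rangle.$$
By homogeneity,
$$\gamma(k)\le9N_\delta\langle\lambda_\delta(z),k\rangle\qquad\forall k\in K.\tag{1}$$
In particular, $a(z')>0$ in (S4).

**Theorem 1.** *Let $\gamma$ be an increasing gauge that has a smoothing with moduli $N_\delta$. There is a randomized method that finds $x\in\operatorname{dom}F$, $\lambda\in\Lambda\setminus\{0\}$ and $y^*$ such that*
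$$\gamma(F(x))\le(1+\varepsilon)d,\qquad\text{where } d=-(\lambda\Phi)^*(0,y^*).$$
*Its expected number of calls is at most $c_0\sum_{\delta>\varepsilon/72}(n+N_\delta)$, where $c_0$ is an absolute constant.*

**Proof.** Let $\mathrm{opt}=\inf_x\gamma(F(x))$. A *mixture* is a sum $z=\sum_iz_i$, where $z_i$ is a convex combination of values returned for the $i$th summand. The same combinations of the returned points give an $x$ with $F(x)\le z$. For a pass with weight $\lambda\in\Lambda$ we have $d:=\sum_id_i=-(\lambda\Phi)^*(0,y^*)$. Every mixture $z'$ then satisfies
$$\frac1\kappa\Big\langle\lambda,\sum_iu_i\Big\rangle\le d\le\mathrm{opt}\le\gamma(z'),\qquad d\le\langle\lambda,z'\rangle.\tag{2}$$

*Step 1. Finding a mixture $z$ with $\mathbb E\ln(\gamma(z)/\mathrm{opt})\le19$.*

In this step $\delta=1/16$, $N=N_\delta$ and $M=n+N$. Fix $e\in\operatorname{int}K$, make a pass with weight $\lambda_\delta(e)$, and put $\theta=\langle\lambda_\delta(e),\sum_iu_i\rangle$. If $\theta=0$, then (1) shows that this pass already gives the required output. Otherwise (1) and (2) yield
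$$0<\theta/\kappa\le\mathrm{opt}\le9N\theta,$$
so all mixtures are nonzero.

Start with $\tilde z=\theta e/\gamma(e)$ and $W_1=\dots=W_n=0$. While $A=\{i:W_i<1\}$ is nonempty, repeat the following.

1. Find the number $\tau<\min_{i\in A}W_i$ for which the numbers $\pi_i=1/(n(W_i-\tau))$, $i\in A$, sum to one.
2. Draw $i$ with probability $\pi_i$ and call it with weight $\lambda_\delta(\tilde z)$. Let $a$ be the function of Definition 3 at $\tilde z$.
3. If $a(u_i)\le\pi_i$, *accept*: record the answer with coefficient $\xi=1/(M\pi_i)$, add $\xi$ to $W_i$, and add $\xi u_i$ to $\tilde z$. Otherwise *reject*.
4. If rejections outnumber acceptances since the last doubling, or since the start, double $\tilde z$.

At the end let $z_i$ be the weighted average of the recorded values of the $i$th summand. Since all $W_i\ge1$, we have $z\le\tilde z$.

To count the acceptances, consider
$$\chi=\max_{t<\min_AW_i}\Big[t+\frac1n\sum_{i\in A}\ln\frac{W_i-t}2\Big].$$
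The maximum is attained at $t=\tau$. Since $|A|\le n$, we have $\min_A(W_i-\tau)\le1$, and so $\tau\ge-1$. Hence all the logarithms at $t=\tau$ are negative, and $\chi<1$. Initially $\chi=-1-\ln2>-2$.

Evaluate the bracket after an acceptance at the old value of $\tau$. If $i$ leaves $A$, then $\chi$ does not decrease. If $i$ stays, then $W_i-\tau$ is multiplied by $1+n/M$, so $\chi$ increases by at least $1/(2M)$. There are therefore at most $n+6M\le7M$ acceptances.

Let $J$ be the number of doublings. There are at most $7M+J$ rejections. By (S1) and (2), the conditional probability of a rejection is at most
$$\sum_ia(u_i)\le2\,\mathrm{opt}/\gamma(\tilde z),$$
where the $u_i$ are the answers that calls with the current weight would receive.

Let $j_0$ be the least integer with $2^{j_0}\theta\ge6\,\mathrm{opt}$. Then $2^{j_0}\theta<12\,\mathrm{opt}$ and $1\le j_0\le\log_2(108N)$. After $j_0$ doublings the rejection probability is at most $1/3$. If $S$ denotes acceptances minus rejections since the last doubling, then $2^{-S}$ is a supermartingale up to the next doubling. Each further doubling thus has conditional probability at most $1/2$, and $\mathbb EJ\le j_0+1$. So this step uses $O(M)$ calls in expectation.

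An acceptance adds a vector with $a(\xi u_i)\le1/M$, so by (S3) it increases $\psi_\delta(\tilde z)$ by at most $2/M$. A doubling increases it by $\ln2$. Consequently
$$\mathbb E\ln\gamma(z)\le\ln\theta+1+14+(j_0+1)\ln2\le\ln\mathrm{opt}+19.$$

*Step 2. A stage of accuracy $\delta$.*

Put $N=N_\delta$ and $M=n+N$. Given the current mixture $z$, let $\lambda=\lambda_\delta(z)$ and $a_i=a(z_i)$, so that $\sum_ia_i=1$. One iteration consists of two operations.

1. With probability $1/n$ make a pass with weight $\lambda$. If it gives $\sum_ia(u_i)\ge1-8\delta$, end the stage.
2. If the stage has not ended, draw $i$ with probability $(1+Na_i)/M$ and call it with weight $\lambda$. If $a(u_i)<a_i$, replace $z_i$ by $(1-\alpha_i)z_i+\alpha_iu_i$, where $\alpha_i=1/(1+Na_i)$.

Put $b_i=\min\{a_i,a(u_i)\}$. Since $\alpha_ia_i\le1/N$, property (S3) bounds the change of $\psi_\delta(z)$ by $\alpha_i(b_i-a_i+4\delta a_i)$. The probability of drawing $i$ equals $1/(M\alpha_i)$. The expected change in the second operation is therefore at most
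$$\frac1M\Big(\sum_ib_i-1+4\delta\Big).\tag{3}$$

Call an iteration *good* if a pass would end the stage, and *bad* otherwise. This is determined before the iteration begins. The expected number of good iterations is at most $n$. The bound (3) is at most $4\delta/M$ in a good iteration and at most $-4\delta/M$ in a bad one.

Suppose that $\psi_\delta$ at any mixture is at most $D$ below its value at the start of the stage. Summing (3) over a finite horizon and letting the horizon grow, we see that the expected number of bad iterations is at most $n+MD/(4\delta)$. An iteration costs at most two calls in expectation. The stage therefore costs at most
$$4n+\frac{MD}{2\delta}\tag{4}$$
calls in expectation. At its end, (S1) and (2) give
$$(1-8\delta)\langle\lambda,z\rangle\le\kappa d,\qquad \gamma(z)\le\frac{1+\delta}{1-8\delta}\,\kappa d\le(1+18\delta)\kappa d.\tag{5}$$

*Step 3. Successive stages.*

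Run stages with $\delta=1/16,1/32,\dots$ and stop after the first one with $\delta\le\varepsilon/36$. This last accuracy exceeds $\varepsilon/72$, and (5) gives $\gamma(F(x))\le(1+\varepsilon/2)\kappa d\le(1+\varepsilon)d$.

In the first stage (S2) allows $D=1+\ln(\gamma(z)/\mathrm{opt})$, whose expectation is at most $20$. Suppose next that a stage of accuracy $\delta>\varepsilon/36$ ends at $z$. By (2) and (5), every mixture $z'$ has $a(z')\ge(1-8\delta)/\kappa$. By (S4), the following stage admits
$$D=2\delta+\ln\kappa-\ln(1-8\delta)\le27\delta.$$
So by (4), every stage costs $O(n+N_\delta)$ calls in expectation, where $\delta$ is its own accuracy. □

**Theorem 2.** *If every increasing gauge on $K$ has a smoothing with moduli $N_\delta$, then*
$$\mathcal C(K,n,\varepsilon)\le c_0\sum_{\delta>\varepsilon/72}(n+N_\delta).$$

**Proof.** Given $s$ and $v$, let $\gamma$ be the Minkowski function on $K$ of the set $\{w\in K:s(w)\le s(v)\}$. It is finite because $s(tw)\le ts(w)$ for $0\le t\le1$, so it is an increasing gauge. As $s$ is continuous along rays, $\gamma(w)\le1$ holds exactly when $s(w)\le s(v)$. Apply Theorem 1. If $d\le1$, then $x$ satisfies (P).

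Let $d>1$. Every $w\in K$ with $\langle\lambda,w\rangle\ge d$ has $\gamma(w)>1$, hence $s(w)>s(v)$. This single linear constraint is strictly satisfied by large interior points of $K$. By Lagrange duality there is $\mu\ge0$ with
$$s(v)\le\inf_{w\in K}\big[s(w)+\mu(d-\langle\lambda,w\rangle)\big]=-s^*(\mu\lambda)+\mu d.$$
Here $\mu>0$, since $s(v)>s(0)$. Thus $\mu d=-(\mu\lambda\Phi)^*(0,\mu y^*)$, and $(\mu\lambda,\mu y^*)$ satisfies (D). □

## 3 Vector duality for several classes of ordering cones

### 3.1 Cones with a self-concordant barrier

Let $V$ be finite dimensional and let $\beta$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, where $\nu\ge1$. One with $\nu\le\dim V$ always exists [8]. One may take $\nu=r$ for $\mathbb R^r_+$ and for the cone $\mathbb S^r_+$ of positive semidefinite matrices of order $r$, and $\nu=2$ for every second-order cone.

The function $\beta$ is convex on $\operatorname{int}K$ and tends to $+\infty$ at the boundary. Write $g=-\nabla\beta$, and let $|\cdot|_w$ be the norm given by the Hessian at $w\in\operatorname{int}K$. We use the following standard properties [15, Chapter 5].

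- **(B1)** $\beta(tw)=\beta(w)-\nu\ln t$ for $t>0$, and $\langle g(w),w\rangle=\nu$.
- **(B2)** $|k|_w\le\langle g(w),k\rangle$ for $k\in K$. In particular $\beta$ is $K$-decreasing.
- **(B3)** If $|h|_w\le1/2$, then $w+h\in\operatorname{int}K$ and $\beta(w+h)\le\beta(w)-\langle g(w),h\rangle+|h|_w^2$.

**Theorem 3.** *In this setting every increasing gauge has a smoothing with moduli $N_\delta=\nu/\delta^2$. Consequently,*
$$\mathcal C(K,n,\varepsilon)=O\big(n\ln(2/\varepsilon)+\nu/\varepsilon^2\big),$$
*with an absolute implied constant.*

**Proof.** Let $w_0$ minimize $\beta$ over $\{w\in\operatorname{int}K:\gamma(w)\le1\}$, and normalize $\beta(w_0)=0$. By (B1), $\gamma(w_0)=1$ and $\nu\ln\gamma+\beta\ge0$ on $\operatorname{int}K$. For $w\in z+\operatorname{int}K$ define
$$J_\delta(w,z)=(1+\delta)\ln\gamma(w)+\frac\delta\nu\beta(w-z),\qquad\psi_\delta(z)=\min_wJ_\delta(w,z).$$
Since $\beta(w-z)\ge\beta(w)$, we have $J_\delta(w,z)\ge\ln\gamma(w)\ge\ln\gamma(z)$. Together with the barrier property, this shows that the minimum is attained. The choice $w=z+\delta\gamma(z)w_0$ gives
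$$\psi_\delta(z)\le\ln\gamma(z)+(1+\delta)\ln(1+\delta)+\delta\ln(1/\delta)\le\ln\gamma(z)+1.$$
With (B1), this proves (S2).

Now let $w$ be a minimizer. The first-order condition provides $\lambda=\lambda_\delta(z)\in\partial\gamma(w)\subseteq\Lambda$ with $(1+\delta)\lambda/\gamma(w)=(\delta/\nu)g(w-z)$. Apply both sides to $w-z$, and use $\langle\lambda,w\rangle=\gamma(w)$ and (B1). This yields
$$\gamma(w)=(1+\delta)\langle\lambda,z\rangle,\qquad\langle g(w-z),\cdot\rangle=\frac\nu\delta\,a(\cdot).\tag{6}$$
The first identity gives (S1).

Under the hypotheses of (S3), property (B2) and (6) give
$$|k'-k|_{w-z}\le\frac\nu\delta\big(a(k)+a(k')\big)\le2\delta.$$
Estimating $J_\delta(w,z+k-k')$ by (B3) proves (S3).

For (S4), take $w'\in z'+\operatorname{int}K$ and put $b=a(w'-z')>0$. By (6),
$$\gamma(w')\ge\langle\lambda,w'\rangle=\gamma(w)\,\frac{a(z')+b}{1+\delta}.$$
The gradient inequality for $\beta$ at $(b/\delta)(w-z)$ gives $\beta(w'-z')\ge\beta(w-z)-\nu\ln(b/\delta)$. By concavity of the logarithm,
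$$J_\delta(w',z')-\psi_\delta(z)\ge(1+\delta)\ln\frac{a(z')+b}{1+\delta}-\delta\ln\frac b\delta\ge\ln a(z').$$
Thus $\psi_\delta(z')\ge\psi_\delta(z)+\ln a(z')$.

Finally, $J_{\delta/2}(w,z)=\frac12J_\delta(w,z)+\frac12\ln\gamma(w)$ holds identically. Therefore
$$\psi_{\delta/2}(z)\le\tfrac12\psi_\delta(z)+\tfrac12\ln\big((1+\delta)\langle\lambda,z\rangle\big),\qquad
\psi_{\delta/2}(z')\ge\tfrac12\psi_\delta(z')+\tfrac12\ln\langle\lambda,z'\rangle.$$
Subtraction proves (S4). The bound on $\mathcal C$ follows from Theorem 2. □

**Remark 1.** Let $U\subseteq K$ be finite and $z\in\operatorname{conv}U\cap\operatorname{int}K$. Theorems 1 and 3, with $n=1$ and $\gamma=\|\cdot\|_z$, give a convex combination of $O(\nu/\varepsilon^2)$ points of $U$ lying below $(1+\varepsilon)z$. For the stronger two-sided approximation, Saunderson [17] obtained $O(\nu^2/\varepsilon^2)$ points for arbitrary barriers. Extending [1], he obtained $O(\nu/\varepsilon^2)$ for a subclass of barriers.

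### 3.2 The nonnegative orthant and the semidefinite cone

For a finite set $U\subseteq K$, let $(P_U)$ be the following problem. We take $X_1=V$ and $Y_1=\{0\}$, with $F_1(x)=x$ on $\operatorname{conv}U$ and $F_1$ infinite elsewhere. All other summands are zero. A call for $F_1$ returns the first minimizing element of $U$ in a fixed ordering.

The next proof bounds the number of calls by the support of a solution, as in [10]. Related lower bounds for spectral sparsifiers can be found in [20].

**Theorem 4.** *Let $\varepsilon\le1/4$.*

*(a) If $K=\mathbb R^r_+$ or $K=\mathbb S^r_+$, then $\mathcal C(K,n,\varepsilon)\ge\max\{n,r/2\}$.*

*(b) If $r\ge4/\varepsilon^2$, then $\mathcal C(\mathbb S^r_+,n,\varepsilon)\ge2^{-14}r/\varepsilon^2$.*

**Proof.** Suppose that $\min_{\operatorname{conv}U}s<s(v)$. Then only the answer (P) is possible for $(P_U)$. Every summand must be called, since an uncalled one could be replaced by a large constant without changing the run. Likewise, the run does not change when $U$ is replaced by the subset of returned elements. So the output is a convex combination of returned elements.

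Let $s$ be the largest coordinate on $\mathbb R^r_+$, or the largest eigenvalue on $\mathbb S^r_+$. Denote the unit vectors by $f_j$.

(a) Take $U=\{f_j\}$ or $U=\{f_jf_j^T\}$, respectively, and $s(v)=(1+\varepsilon)/r$. All coefficients of the output are at most $(1+\varepsilon)^2/r\le2/r$, so at least $r/2$ of them are nonzero.

(b) Choose a power of two $h\in(r/4,r/2]$ and an $h\times h$ Hadamard matrix $H$. Let $U$ consist of the matrices
$$h\,(f_j+H_{jl}f_{h+l})(f_j+H_{jl}f_{h+l})^T,\qquad1\le j,l\le h.$$
Their average has largest eigenvalue $1+h^{-1/2}<1+\varepsilon$. Take $s(v)=1+2\varepsilon$.

The output then has largest eigenvalue at most $1+\sigma$, where $\sigma=4\varepsilon\le1$. Its leading block of order $2h$ has the form
$$\begin{pmatrix}D&B\\B^T&D'\end{pmatrix}.$$
Here $D$ and $D'$ are diagonal with trace $h$, and their entries are the absolute row and column sums of $B$. After $T$ calls, $B$ has at most $T$ nonzero entries.

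The numbers $1+\sigma-D_{jj}$ are nonnegative and sum to $\sigma h$, so at most $h/8$ of them exceed $8\sigma$. The same holds for $D'$. Delete the corresponding rows and columns of $B$. Each has absolute sum at most $2$, so the remaining matrix $B'$ satisfies $\sum|B'_{jl}|\ge h/2$.

The difference between $(1+\sigma)I$ and the output is positive semidefinite. Restricting it to the remaining indices shows that $B'$ has operator norm at most $8\sigma$. Hence $\sum (B'_{jl})^2\le64\sigma^2h$. The Cauchy-Schwarz inequality gives $h^2/4\le64\sigma^2hT$, so $T\ge2^{-14}r/\varepsilon^2$. □

**Remark 2.** For each fixed $\varepsilon\le1/4$, the complexity on both cones has exact order $n+r$. In the range of (b), the only gap between Theorems 3 and 4 is the factor $\ln(2/\varepsilon)$ multiplying $n$. We do not claim that the dependence on $\varepsilon$ is optimal for the orthant, or for a fixed finite dimensional cone as $\varepsilon\to0$.

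### 3.3 Arbitrary solid cones

We return to a separated locally convex space $V$. The obstruction to a uniform bound is a finite configuration in the cone.

**Definition 4.** Let $L\in\mathbb N$ and $\eta\in(0,1/2)$. An *$(L,\eta)$-ladder* consists of $e\in\operatorname{int}K$, $w_1,\dots,w_L\in[0,e]$ and $\mu_1,\dots,\mu_L\in K^*$ such that
$$\langle\mu_i,e\rangle=1,\qquad\langle\mu_i,w_j\rangle\ge1-\eta\ \text{ for }j\le i,\qquad\langle\mu_i,w_j\rangle\le\eta\ \text{ for }j>i.$$

**Lemma 1.** *Assume that $K$ has no $(L,\eta)$-ladder, and put $\rho=\eta/(2L)$.*

*(a) There are no $y_1,\dots,y_L\in K$ and $\mu_1,\dots,\mu_L\in K^*$ with $\langle\mu_i,y_i\rangle=1$ and $\langle\mu_i,y_j\rangle\le\rho$ for $i\ne j$.*

*(b) There is $\alpha=\alpha(L,\eta)$ with the following property. For every increasing gauge $\gamma$ there exist $e\in\operatorname{int}K$ and $\lambda_0\in\Lambda$ such that $\gamma(e)\le1$ and $\|k\|_e\le\alpha\langle\lambda_0,k\rangle$ for all $k\in K$.*

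**Proof.** (a) Given such a system, choose $e'\in\operatorname{int}K$ with $\langle\mu_i,e'\rangle\le\rho$ for all $i$. Put $e=e'+\sum_jy_j$ and $w_j=\sum_{l\ge j}y_l$. Then $1\le\langle\mu_i,e\rangle\le1+\eta/2$, and normalizing the $\mu_i$ gives an $(L,\eta)$-ladder.

(b) Let $E=\{w\in K:\gamma(w)\le1\}$, $t=\rho/2$ and $\alpha_1=2Lt^{-L}/\rho$. We claim that some $e\in E$ satisfies
$$\sup_{w\in E}\langle\lambda,w\rangle\le\alpha_1\langle\lambda,e\rangle\qquad\forall\lambda\in\Lambda.\tag{7}$$
Suppose not, and choose $\lambda_i\in\Lambda$ and $w_i\in E$ recursively for $i=1,\dots,L$. Let $\lambda_i$ violate (7) at the average of $w_1,\dots,w_{i-1}$, taken to be $0$ when $i=1$. Let $w_i$ attain at least half of $\sup_E\langle\lambda_i,\cdot\rangle$.

The ratio $\langle\lambda_i,w_j\rangle/\langle\lambda_i,w_i\rangle$ is then at most $2$ for $j>i$, and at most $2L/\alpha_1$ for $j<i$. So $y_j=t^jw_j$ and $\mu_i=t^{-i}\lambda_i/\langle\lambda_i,w_i\rangle$ contradict (a). This proves the claim.

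The argument used only that $E$ and $\Lambda$ are convex sets containing $0$ on which the pairing is nonnegative and bounded. Statement (a) is symmetric in the two families. Exchanging the roles of $E$ and $\Lambda$ therefore gives $\lambda_0\in\Lambda$ with $\gamma\le\alpha_1\langle\lambda_0,\cdot\rangle$ on $K$.

Since $E$ is order bounded, every element of $K^*$ has a positive multiple in $\Lambda$. As $K$ is closed, (7) implies $E\subseteq[0,\alpha_1e]$. The set $E$ meets $\operatorname{int}K$, so $e\in\operatorname{int}K$. Hence $\|k\|_e\le\alpha_1\gamma(k)\le\alpha_1^2\langle\lambda_0,k\rangle$ on $K$. □

**Theorem 5.** *For a nontrivial closed convex pointed solid cone $K$ in a separated locally convex space $V$, the following statements are equivalent.*

*(i) $\mathcal C(K,1,\varepsilon)<+\infty$ for some $\varepsilon\in(0,1)$.*

*(ii) For some $L$ and $\eta$, the cone $K$ has no $(L,\eta)$-ladder.*

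*(iii) The order unit norms of $K$ are uniformly superreflexive. That is, the spaces $(V,\|\cdot\|_e)$, $e\in\operatorname{int}K$, embed linearly into one superreflexive Banach space with uniformly bounded distortion.*

*(iv) There are constants $c$ and $q$, depending only on $K$, such that for all $n$ and all $\varepsilon\in(0,1)$*
$$\mathcal C(K,n,\varepsilon)\le c_1n\ln(2/\varepsilon)+c\,\varepsilon^{-q},$$
*where $c_1$ is an absolute constant.*

**Proof.** Clearly (iv) implies (i).

*(i) implies (ii).* Suppose that all ladders exist, and fix $\varepsilon\in(0,1)$ and $T\in\mathbb N$. We construct a random problem that reveals its points one at a time, in the spirit of [14]. Choose $\tau>0$, $\eta\in(0,1/2)$ and an integer $H$ with
$$(1+\varepsilon)\big(1+(T+2)\tau\big)<2-2\eta,\qquad H\ge12T^2/\tau^2.$$
Take an $(L,\eta)$-ladder with $L=3^{HT}$. For an interval $I$ of indices, let $w_I$ be the average of the $w_j$ with $j\in I$.

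Start with $I_0=\{1,\dots,L\}$. Given $I_{t-1}$, where $1\le t\le T$, draw $\ell$ uniformly from $\{0,\dots,H-1\}$. Cut $I_{t-1}$ into $3^\ell$ equal intervals and draw one of them uniformly. Denote its three consecutive thirds by $A_t$, $I_t$, $B_t$, and put
$$h_t=w_{A_t}-w_{B_t}\in[-e,e].$$

Let $\mu\in K^*$ with $\langle\mu,e\rangle=1$. The averages of $j\mapsto\langle\mu,w_j\rangle\in[0,1]$ over the successive ternary subdivisions of $I_{t-1}$ form a martingale. Its mean square increments sum to at most $1/4$. For a given $\ell$, the mean of $\langle\mu,h_t\rangle^2$ is at most six times the corresponding mean square increment. Conditionally on all earlier choices, we therefore have
$$\mathbb E\langle\mu,h_t\rangle^2\le\frac3{2H},\qquad\mathbb P\big(|\langle\mu,h_t\rangle|\ge\tau/2\big)\le\frac6{H\tau^2}.\tag{8}$$

Put $h_{T+1}=0$ and $u_t=(1+t\tau)e+h_t\in K$ for $1\le t\le T+1$. Let
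$$U=\{u_1,\dots,u_T\},\qquad U'=U\cup\{u_{T+1}\}.$$
Consider the problems $(P_U)$ and $(P_{U'})$ of Subsection 3.2, with $s=\|\cdot\|_e$ on $K$ and $v=(1+(T+2)\tau)e$.

For $i\in I_T$ we have $\langle\mu_i,u_t\rangle\ge2-2\eta$ for all $t\le T$. So (P) is impossible for $(P_U)$. Since $s(u_{T+1})<s(v)$, the answer (D) is impossible for $(P_{U'})$.

Fix the random choices of a procedure. Run it for at most $T$ calls, answering the $t$th call with the first best element among $u_1,\dots,u_t$. The $t$th weight $\mu^t$, normalized by $\langle\mu^t,e\rangle=1$, then depends only on the first $t-1$ steps of the construction. By (8), with probability at least $1/2$,
$$|\langle\mu^t,h_l\rangle|<\tau/2\qquad\text{for all }t\le l\le T.$$

On this event $\langle\mu^t,u_l\rangle>\langle\mu^t,u_t\rangle$ for all $l>t$. The answers given are thus the true answers for both problems. The two problems require different outputs, so the procedure cannot stop within $T$ calls. Averaging over the construction shows that some problem needs at least $T/2$ calls in expectation. As $T$ was arbitrary, $\mathcal C(K,1,\varepsilon)=+\infty$.

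*(ii) implies (iii).* Put $m=2L$, and let $\theta_{ij}=1$ for $j\le i$ and $\theta_{ij}=-1$ otherwise. We first show that for all $e\in\operatorname{int}K$ and $z_1,\dots,z_m\in[-e,e]$,
$$\min_i\Big\|\sum_j\theta_{ij}z_j\Big\|_e\le m-2\eta.\tag{9}$$
Otherwise there are $\mu_i\in K^*$ with $\langle\mu_i,e\rangle=1$ and signs $\sigma_i$ such that $\sigma_i\theta_{ij}\langle\mu_i,z_j\rangle>1-2\eta$ for all $i,j$. Keep $L$ indices having the same sign $\sigma$. The corresponding vectors $w_j=(e+\sigma z_j)/2$ and functionals $\mu_i$ form an $(L,\eta)$-ladder, which is excluded.

Let $Z$ be the completion of the $\ell^2$-sum of all the spaces $(V,\|\cdot\|_e)$. By (F1) it suffices to show that $Z$ is J-convex. Suppose that $z_1,\dots,z_m$ lie in its unit ball and that all $m$ signed sums have norm greater than $m(1-\tau)$. By density we may assume that the $z_j$ have finitely many nonzero components, all in $V$. Put
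$$Q_e=\frac1m\sum_j\|z_j(e)\|_e^2,\qquad R_{e,i}=\Big\|\frac1m\sum_j\theta_{ij}z_j(e)\Big\|_e^2\le Q_e.$$
Then $\sum_eQ_e\le1$ and $\sum_e\frac1m\sum_iR_{e,i}>1-2\tau$. So some $e$ has $Q_e>0$ and $\frac1m\sum_iR_{e,i}\ge(1-2\tau)Q_e$.

Rescale this component so that $Q_e=1$. Then $R_{e,i}\ge1-2m\tau$ for every $i$. The square of the mean of the numbers $\|z_j(e)\|_e$ is at least $R_{e,i}$, so their variance is at most $2m\tau$. Each of them is therefore at most $1+m\sqrt{2\tau}$. Dividing the vectors by this number contradicts (9) when $\tau$ is small enough in terms of $m$ and $\eta$.

*(iii) implies (ii).* The vectors $w_j$ of an $(L,1/4)$-ladder lie in the unit ball of $\|\cdot\|_e$. The functional $\mu_i$ shows that the convex hull of the first $i$ of them has distance at least $1/2$ from the convex hull of the rest. By (iii) and (F2), $L$ is bounded.

*(ii) and (iii) imply (iv).* Let $\gamma$ be an increasing gauge, and take $e$, $\lambda_0$ and $\alpha$ from Lemma 1. By (iii) and (F3), $V$ has a norm $|\cdot|$ satisfying the inequality in (F3) and
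$$\|\cdot\|_e\le|\cdot|\le A\|\cdot\|_e.$$
The constants $p$, $c$ and $A$ do not depend on $\gamma$. Note that $\gamma\le\|\cdot\|_e\le|\cdot|$ on $V$.

For $\rho=\delta/4$ define
$$g(z)=\inf_{w\in V}\big(\gamma(w)^p+\rho^{-p}|z-w|^p\big)^{1/p}.$$
This function is sublinear. Since $\gamma(z)\le\gamma(w)+|z-w|$, it satisfies $g\le\gamma\le(1+\rho)g$. Using the same $w$ at $z+h$ and $z-h$, we obtain
$$g(z+h)^p+g(z-h)^p\le2g(z)^p+c\rho^{-p}|h|^p.$$

For $z\in K\setminus\{0\}$ choose $\lambda_1\in\partial g(z)\subseteq\Lambda$. Then $p\,g(z)^{p-1}\lambda_1$ is a subgradient of $g^p$ at $z$. Use it to bound $g(z-h)^p$ from below, and then use the concavity of $t\mapsto t^{1/p}$. This gives
$$g(z+h)\le g(z)+\langle\lambda_1,h\rangle+c\rho^{-p}g(z)^{1-p}|h|^p.\tag{10}$$

Now put
$$G=(1-\rho)g+\rho\langle\lambda_0,\cdot\rangle,\qquad\lambda_\delta(z)=(1-\rho)\lambda_1+\rho\lambda_0,\qquad\psi_\delta=\ln G+\delta.$$
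On $K$ we have $G\le\gamma\le(1+\delta)G$, and $\langle\lambda_\delta(z),z\rangle=G(z)$. This gives (S1), and also $\ln\gamma\le\psi_\delta\le\ln\gamma+\delta$, hence (S2). It gives (S4) as well, because
$$\psi_{\delta/2}(z)\le\ln\langle\lambda_\delta(z),z\rangle+3\delta/2,\qquad\psi_{\delta/2}(z')\ge\ln\langle\lambda_\delta(z),z'\rangle.$$

For (S3), let $h=k-k'$ and $b=a(k)+a(k')$. By Lemma 1,
$$|h|\le A\alpha\langle\lambda_0,k+k'\rangle\le A\alpha\rho^{-1}\,b\,G(z).$$
As $G(z)\le2g(z)$, inequality (10) yields
$$\psi_\delta(z+h)\le\psi_\delta(z)+a(k)-a(k')+2c(A\alpha)^p\rho^{-2p}b^p.$$
Put $q=(2p+1)/(p-1)$ and $N_\delta=c'\delta^{-q}$, with $c'$ large enough in terms of $p$, $c$, $A$ and $\alpha$. The last term is then at most $2\delta b$ whenever $b\le2/N_\delta$. This proves (S3), and Theorem 2 gives (iv). □

**Example 1.** By Lemma 1(a), no finite bound exists if there are arbitrarily large systems $y_j\in K$, $\mu_i\in K^*$ whose pairing is the identity matrix. This applies to the positive cones of $\ell^\infty$ and $C[0,1]$, and to the positive operators on an infinite dimensional Hilbert space.

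It also applies to
$$K=\{(t,x)\in\mathbb R\times\ell^2:\|x^-\|_2\le t\},$$
where $x^-$ is the negative part of $x$. Here one takes $y_j=(0,f_j)$ and $\mu_i=(1,f_i)$. This cone is solid and has bounded order intervals, so each single order unit norm is equivalent to a Hilbert norm. The uniformity in (iii) is therefore essential.

**Example 2.** For $1<p<\infty$, the cone $K=\{(t,x)\in\mathbb R\times\ell^p:\|x\|_p\le t\}$ satisfies (iii). Thus the class in Theorem 5 is not confined to Hilbert spaces.

To see this, let $e=(1,a)$ with $\|a\|_p<1$, and put
$$c=1-\|a\|_p^p,\qquad m(h)=\|a+h\|_p^p+\|a-h\|_p^p-2\|a\|_p^p.$$
Consider the vectors $(0,h)$ for which $h$ is annihilated by the gradient of $\|\cdot\|_p^p$ at $a$. They form a closed subspace of codimension at most two. On this subspace, $m(h)\le c$ implies $\|(0,h)\|_e\le1$, which in turn implies $m(h)\le2c$. So there $\|\cdot\|_e$ is $2$-equivalent to the Luxemburg norm of $m/c$.

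Up to constants depending only on $p$, the $j$th term of $m(h)$ equals $h_j^2(|a_j|+|h_j|)^{p-2}$. These lattice norms therefore satisfy an upper $\min\{2,p\}$-estimate and a lower $\max\{2,p\}$-estimate, uniformly in $a$. Their $\ell^2$-sum satisfies the same estimates and is superreflexive by [12, Section 1.f]. Closed subspaces of codimension at most two are complemented with a universal constant, and (iii) follows.

## 4 Vector duality for particular instances of $(PVG)$

### 4.1 Approximately optimal primal-dual pairs

The duality test concerns a prescribed level of the scalarization function. We now obtain primal and dual feasible points whose objective vectors differ by a factor close to one.

**Theorem 6.** *Let $K$ satisfy the conditions of Theorem 5. Let $B$ denote the bound in Theorem 5(iv), or the bound in Theorem 3 when it applies.*

*(a) If $s$ is an increasing gauge, an expected number of at most $B$ calls yields $x\in\operatorname{dom}F$ and a feasible $(s,v^*,y^*,v)$ with $F(x)=(1+\varepsilon)v$.*

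*(b) Let $s\in\mathcal T$. Suppose that $x^0\in\operatorname{dom}F$, its value $F(x^0)$, and a dual feasible element with scalarization function $s$ and objective vector $v^0\neq0$ are given. Put $R=s(F(x^0))/s(v^0)$. Then an expected number of $O\big(B\ln(2+\varepsilon^{-1}\ln R)\big)$ calls yields $x\in\operatorname{dom}F$ and a feasible $(s,v^*,y^*,v)$ with $F(x)=(1+\varepsilon)^2v$.*

**Proof.** (a) The proofs of Theorems 3 and 5 provide a smoothing, so Theorem 1 applies. Since $s^*(\lambda)=0$ for $\lambda\in\Lambda$, the element $(s,\lambda,y^*,F(x)/(1+\varepsilon))$ is feasible.

(b) Maintain a level $t_-$ certified by a dual pair $(v^*,y^*)$, together with a level $t_+$ and a point $x$ such that $s(F(x)/(1+\varepsilon))\le t_+$. Initially $t_-=s(v^0)$ and $t_+=s(F(x^0))$. A test at the level $\sqrt{t_-t_+}$ halves $\ln(t_+/t_-)$. Stop when $t_+\le(1+\varepsilon)t_-$. By convexity,
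$$s\big(F(x)/(1+\varepsilon)^2\big)\le t_+/(1+\varepsilon)\le t_-,$$
which gives the required dual element. □

Part (a) covers the norm scalarization of [4, Subsection 3.3] whenever the norm is increasing on $K$ and its unit ball meets $K$ in an order bounded set. A reference point below the lower bound contributes one constant summand. It also covers the set scalarization with $E=K$ in [4, Subsection 3.2], whose functions agree on $K$ with the order unit norms.

### 4.2 Problems with coupling cone constraints

Let $V$ and $Y$ be finite dimensional, ordered by closed convex pointed solid cones $K$ and $C$ with barrier parameters $\nu$ and $\nu'$. Let the functions $(f_i,g_i)$ be proper and $(K\times C)$-convex, with values in $K\times C$ on their domains. For $c\in\operatorname{int}C$ consider
$$(PVC)\qquad\operatorname{Min}\ f(x)=\sum_if_i(x_i)\quad\text{subject to}\quad g(x)=\sum_ig_i(x_i)\le_Cc.$$
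The Lagrange vector dual of [4, Subsection 4.2] has the constraint
$$s(v)\le-s^*(v^*)+\inf_x\big[\langle v^*,f(x)\rangle+\langle y^*,g(x)-c\rangle\big],\qquad v^*\in K^*,\ y^*\in C^*.\tag{11}$$
A call now minimizes $\langle v^*,f_i\rangle+\langle y^*,g_i\rangle$ for a single $i$.

**Theorem 7.** *Let $s\in\mathcal T$ and $v\in K\setminus\{0\}$. An expected number of $O\big(n\ln(2/\varepsilon)+(\nu+\nu')/\varepsilon^2\big)$ calls yields either multipliers satisfying (11), or a point $x$ with*
$$s\big(f(x)/(1+\varepsilon)\big)\le s(v)\qquad\text{and}\qquad g(x)\le_C(1+\varepsilon)c.$$

**Proof.** Let $\gamma$ be as in the proof of Theorem 2. The sum of the two barriers is a barrier for $K\times C$ with parameter $\nu+\nu'$. Apply Theorems 1 and 3 to this cone, with trivial perturbation spaces and the gauge $\max\{\gamma(w),\|y\|_c\}$. This gives $x$, a weight $(\lambda,\zeta)$ and a value $d$. By (1), $\lambda\ne0$.

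If $d\le1$, then $x$ has the stated properties. If $d>1$, put
$$d'=d-\langle\zeta,c\rangle=\inf_x\big[\langle\lambda,f(x)\rangle+\langle\zeta,g(x)-c\rangle\big].$$
Every $w\in K$ with $s(w)\le s(v)$ satisfies $\langle\lambda,w\rangle+\langle\zeta,c\rangle\le1$, hence $\langle\lambda,w\rangle<d'$. As in the proof of Theorem 2, there is $\mu>0$ with $s(v)\le-s^*(\mu\lambda)+\mu d'$. Thus $(\mu\lambda,\mu\zeta)$ satisfies (11). □
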